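\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\pre}{pre}

\title{A Short Proof of Score-Based Identification\\ from Interventional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interventional data can determine a causal graph up to interventional Markov equivalence. Brouillard et al.\ (2020) showed that, under faithfulness, every maximizer of a penalized likelihood lies in the correct class, whether or not the targets are known. Their proof examines each way in which a candidate can be wrong and imports three results on graphical models. We give a shorter proof, under the same assumptions, that imports none. It describes the interventional model as the set of fixed points of one explicit map. The map passes to limits, which settles the analytic part. It depends only on the skeleton and immoralities, which settles equivalence. Faithfulness is used once, with a parent set as the separator, and the same argument covers known and unknown targets.
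\end{abstract}

\section{Introduction}

Score-based causal discovery ranks directed acyclic graphs (DAGs) by fit and sparsity. The basic theoretical question is whether the best-ranked graph is correct when the distributions are known exactly. For the method DCDI, \citet{dcdi} answered this question for imperfect interventions and general density models. Their main theorem says that every maximizer of the score is interventionally Markov equivalent to the true graph. Their second theorem adds that unknown targets are recovered too.

Their proof of the main theorem has five lemmas and six cases. Two of the lemmas construct Kullback--Leibler (KL) projections, one for independence and one for invariance, while keeping track of possibly infinite integrals. Another constructs a d-separating set from the descendants of immoralities. The proof also imports the equivalence of factorization and the global Markov property \citep{lauritzen96}, its interventional version, and the graphical criterion for interventional equivalence \citep{yang}. Unknown targets take two more cases and three simultaneous conditions on the penalties.

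In this work, we prove both theorems from the definitions. Beyond elementary integration theory, the only outside fact we use is Pinsker's inequality.

\subsection{Contributions}
\begin{itemize}
\item We write the interventional model as the fixed-point set of a single map (Section~\ref{sec:known}). One passage to the limit then replaces both KL projections, and one linear identity replaces the imported equivalence criterion.
\item We replace the separation lemma and the case analysis by one observation about parent sets and paths with at most two edges (Lemma~\ref{lem:graph}). No global Markov property is needed.
\item We obtain the theorem for unknown targets with no further lemma, under a single condition on the two penalties (Section~\ref{sec:unknown}).
\end{itemize}

\section{Background and related work}

\subsection{Definitions}

\paragraph{Graphs.} For a DAG $\G$ on $V=\{1,\dots,d\}$, let $|\G|$ be its number of edges and $\pi_j=\pi_j^{\G}$ the parent set of $j$. The \emph{skeleton} of a DAG is its set of adjacent pairs. An \emph{immorality} is a pattern $a\to\ell\leftarrow b$ with $a$ and $b$ distinct and nonadjacent. An interior node of a path is a \emph{collider} if both of its edges on the path point to it. A set $C$ \emph{blocks} the path if it contains an interior noncollider, or if some collider is outside $C$ and has no descendant in $C$. It \emph{d-separates} two sets if it blocks every path between them.

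\paragraph{Densities.} Densities are taken with respect to Lebesgue measure; the proofs are the same for counting measure. Densities and conditional densities that agree almost everywhere (a.e.) are identified. We write $f(x_A)$ for a marginal of $f$, with $f(x_\emptyset)=1$. If $f$ is strictly positive, its marginals are positive and finite a.e., so $f(x_j\mid x_A)=f(x_j,x_A)/f(x_A)$ is well defined.

\paragraph{Interventions.} An \emph{interventional family} is a list $\I=(I_1,\dots,I_K)$ of subsets of $V$ with $I_1=\emptyset$. We put $|\I|=\sum_k|I_k|$. The model $\M_\I(\G)$ consists of the tuples $f=(f^{(1)},\dots,f^{(K)})$ of strictly positive densities that can be written as
\begin{equation}\label{eq:model}
f^{(k)}(x)=\prod_{j\in V}f_j^{(k)}(x_j\mid x_{\pi_j}),
\qquad f_j^{(k)}=f_j^{(1)}\ \text{ whenever } j\notin I_k,
\end{equation}
where each factor is a probability density in $x_j$. Following \citet{yang}, two DAGs $\G$ and $\G'$ are \emph{$\I$-Markov equivalent} if $\M_\I(\G)=\M_\I(\G')$. The augmented DAG $\G^\I$ is obtained from $\G$ by adding nodes $\zeta_2,\dots,\zeta_K$ and an edge $\zeta_k\to j$ for each $j\in I_k$. We write $\zeta_{-k}$ for the set of added nodes other than $\zeta_k$.

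\subsection{Earlier arguments}

\textbf{Likelihood-based identification.} The two theorems below are those of \citet{dcdi}, and we keep their first step, which rewrites the score in terms of KL divergences. Extensions to cyclic graphs \citep{dccd,scout} follow their plan of excluding wrong graphs with the help of an imported equivalence criterion. \citet{deng} treat smooth penalties for observational data.

\textbf{Sparsest representations.} \citet{sp} showed that, under faithfulness, the sparsest DAGs to which an observational distribution is Markov form the true equivalence class. Our Lemma~\ref{lem:graph} is a version of this for augmented graphs. It uses the classical rule that a separating set determines which common neighbors are colliders \citep{vp,sgs}. \citet{utigsp} identify unknown targets by counting edges and targets together. They work with independence and invariance tests, and their proof reduces to the consistency of a greedy permutation search.

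\textbf{Limits and projections.} \citet{lauritzen24}, who credits A.~Klenke, proves that conditional independence is preserved by limits in total variation. Lemma~\ref{lem:limit} is an elementary counterpart for positive densities that also covers invariance. For $K=1$, our map is the usual projection onto a Bayesian network \citep{kf}, which also appears in \citep{dcdi}. We do not use its minimizing property.

\textbf{Markov equivalence.} Lemma~\ref{lem:equiv} is one direction of the criterion of \citet{yang}, which extends that of \citet{vp}. The identity by which we prove it is the invariance of Studen\'y's standard imset \citep{studeny}, and the change of basis is the characteristic imset of \citet{hls}. \citet{hjs} apply imsets to augmented graphs and Gaussian scores. \citet{lz} study a map like ours for density operators, and compare equivalent DAGs through covered edge reversals.

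The individual ideas thus have precedents. What we add is their combination into a short and complete proof. None of the results in this subsection is assumed.

\section{Identification through a fixed-point map}

In this section, we state the two theorems and outline the argument. Appendix~\ref{app:theory} contains the full proofs.

\subsection{Known targets}\label{sec:known}

Let $\G^*$ be the true DAG, $\I^*$ the true family, and $p=(p^{(1)},\dots,p^{(K)})$ the true densities. For each pair $(\G,\I)$, a density model provides tuples $f_{\G\I\phi}$ that factorize as in \eqref{eq:model}, indexed by a parameter $\phi$. In DCDI, each factor is a density whose parameters are computed from $x_{\pi_j}$ by a neural network, but this form plays no role in the proof. The score is
\[
\Sc_{\I}(\G):=\sup_\phi\sum_{k=1}^K\E_{p^{(k)}}\log f^{(k)}_{\G\I\phi}(X)-\lambda|\G| .
\]
We make the four assumptions of \citep{dcdi}: sufficient capacity, $\I^*$-faithfulness, strict positivity and finite entropy. They are stated in Appendix~\ref{app:known}.

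\begin{theorem}[Known targets; Theorem 1 of \citep{dcdi}]\label{thm:known}
Under Assumptions~\ref{as:cap}--\ref{as:ent}, for all sufficiently small $\lambda>0$, every DAG $\hat\G$ that maximizes $\Sc_{\I^*}$ is $\I^*$-Markov equivalent to $\G^*$.
\end{theorem}

\noindent\textit{Proof idea.} For any tuple $f$ of strictly positive densities, define the tuple $T_{\G\I}f$ by
\begin{equation}\label{eq:T}
(T_{\G\I}f)^{(k)}(x):=\prod_{j\in I_k}f^{(k)}(x_j\mid x_{\pi_j})\prod_{j\notin I_k}f^{(1)}(x_j\mid x_{\pi_j}).
\end{equation}
The fixed points of this map form $\M_\I(\G)$. For small $\lambda$, a maximizer fits $p$ arbitrarily well and has at most $|\G^*|$ edges. Since \eqref{eq:T} is a ratio of products of marginals, it passes to the limit, so $p$ is a fixed point. Faithfulness and the edge count then determine the skeleton and immoralities of the augmented graph. These determine the map, and hence the model. $\square$

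\subsection{Unknown targets}\label{sec:unknown}

When $\I^*$ is unknown, the score $\Sc(\G,\I):=\Sc_\I(\G)-\lambda_R|\I|$ is maximized over both arguments.

\begin{theorem}[Unknown targets; Theorem 2 of \citep{dcdi}]\label{thm:unknown}
Under Assumptions~\ref{as:cap}--\ref{as:ent}, for all sufficiently small $\lambda,\lambda_R>0$, every maximizer $(\hat\G,\hat\I)$ of $\Sc$ has $\hat\I=\I^*$, and $\hat\G$ is $\I^*$-Markov equivalent to $\G^*$.
\end{theorem}

\noindent\textit{Proof idea.} Targets are edges of the augmented graph. The total penalty is therefore a weighted edge count, and the previous argument applies. $\square$

\section{Conclusion}

Both identification theorems follow from two properties of the map \eqref{eq:T} and one use of faithfulness. That use involves only pairs of nodes that are adjacent, or have a common neighbor, in the true augmented graph. The map relies on acyclicity, and it would be interesting to find a substitute for the cyclic models of \citep{dccd,scout}.

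\section*{Broader impact}

This work makes an existing guarantee easier to check and to teach. The guarantee still concerns exact maximization with infinite data, in acyclic systems without hidden confounders. It does not certify a graph learned from a finite sample.

\appendix

\section{Theory}\label{app:theory}

\subsection{Foundations: the model as a fixed-point set}

We begin with two facts that involve neither the score nor the assumptions. Given a topological order of $\G$, let $\pre(j)$ be the set of nodes of $V$ that come before $j$.

\begin{lemma}[Fixed points]\label{lem:fixed}
A tuple $f$ of strictly positive densities belongs to $\M_\I(\G)$ if and only if $T_{\G\I}f=f$. In that case, for any topological order, the factors in \eqref{eq:model} satisfy
\begin{equation}\label{eq:local}
f_j^{(k)}(x_j\mid x_{\pi_j})=f^{(k)}(x_j\mid x_{\pre(j)})=f^{(k)}(x_j\mid x_{\pi_j}).
\end{equation}
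\end{lemma}

\noindent\textit{Proof.} If $T_{\G\I}f=f$, then \eqref{eq:T} is a factorization of the form \eqref{eq:model}. Conversely, assume \eqref{eq:model} and integrate out variables in reverse order. The marginal of each initial segment is the product of the factors of that segment, which gives the first equality in \eqref{eq:local}. This conditional depends on $x_{\pre(j)}$ only through $x_{\pi_j}$, which gives the second. Substituting \eqref{eq:local} into \eqref{eq:model} yields $T_{\G\I}f=f$. $\blacksquare$

\medskip
The next lemma is quoted from \citep{yang} in the original proof. We prove it so that no result on graphical models is assumed.

\begin{lemma}[Equivalence]\label{lem:equiv}
If $H=\G^\I$ and $H'=(\G')^\I$ have the same skeleton and immoralities, then $T_{\G\I}=T_{\G'\I}$. Hence $\M_\I(\G)=\M_\I(\G')$.
\end{lemma}

\noindent\textit{Proof.} For a real function $h$ on sets of nodes of $H$, put
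\[
L_H(h):=\sum_{w}\big[h(\pa_H(w)\cup\{w\})-h(\pa_H(w))\big],
\]
where $w$ ranges over the nodes of $H$ and $\pa_H(w)$ is its parent set. Fix $f$, $k$, and a point $x$ at which all marginals are positive and finite. Take $h(A)=\log f^{(k)}(x_{A\cap V})$ if $k\ge2$ and $\zeta_k\in A$, and $h(A)=\log f^{(1)}(x_{A\cap V})$ otherwise. The added nodes contribute zero, so $L_H(h)=\log(T_{\G\I}f)^{(k)}(x)$, and likewise for $H'$. It therefore suffices to show that $L_H=L_{H'}$.

Both functionals are linear. The functions $h_S(A)=\mathbf 1[S\subseteq A]$ form a basis, because their matrix is unitriangular when sets are ordered by size. Call $w\in S$ a \emph{head} of $S$ if all other nodes of $S$ are parents of $w$. Then $L_H(h_S)$ counts the heads of $S$ in $H$, and by acyclicity there is at most one. By symmetry, it remains to show that if $S$ has a head $w$ in $H$, then it has a head in $H'$.

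Let $v$ be the last node of $S$ in a topological order of $H'$. Suppose some other node $a\in S$ is not adjacent to $v$. Then neither $a$ nor $v$ is $w$, so $a\to w\leftarrow v$ is an immorality of $H$, and hence of $H'$. This contradicts the choice of $v$. Thus $v$ is adjacent to all other nodes of $S$ and, being last, is a head in $H'$. The equality of the models follows from Lemma~\ref{lem:fixed}. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:known}}\label{app:known}

The assumptions of \citep{dcdi} are as follows.

\begin{assumption}[Sufficient capacity]\label{as:cap}
There is a parameter $\phi$ with $f_{\G^*\I^*\phi}=p$.
\end{assumption}

\begin{assumption}[$\I^*$-faithfulness]\label{as:faith}
Let $A,B,C\subseteq V$ be disjoint and let $k\ge2$.
\begin{enumerate}
\item If $X_A$ and $X_B$ are independent given $X_C$ under $p^{(1)}$, then $C$ d-separates $A$ and $B$ in $\G^*$.
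\item If $p^{(k)}(x_A\mid x_C)=p^{(1)}(x_A\mid x_C)$, then $C\cup\zeta_{-k}$ d-separates $A$ and $\zeta_k$ in $(\G^*)^{\I^*}$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Strict positivity]\label{as:pos}
Every model density $f^{(k)}_{\G\I\phi}$ is strictly positive.
\end{assumption}

\begin{assumption}[Finite entropy]\label{as:ent}
The expectation $\E_{p^{(k)}}\log p^{(k)}(X)$ is finite for each $k$.
\end{assumption}

By Assumptions~\ref{as:cap} and~\ref{as:pos}, each $f_{\G\I\phi}$ lies in $\M_\I(\G)$ and each $p^{(k)}$ is strictly positive. As in \citep{dcdi}, put
\[
\eta(\G,\I):=\inf_\phi\sum_{k=1}^K D_{KL}\big(p^{(k)}\,\|\,f^{(k)}_{\G\I\phi}\big)\in[0,\infty].
\]
Assumption~\ref{as:cap} gives $\eta(\G^*,\I^*)=0$. By Assumption~\ref{as:ent}, we may add and subtract $\log p^{(k)}$ inside each expectation of the score. This gives
\begin{equation}\label{eq:score}
\Sc_\I(\G)=c-\eta(\G,\I)-\lambda|\G|,
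\qquad c:=\sum_k\E_{p^{(k)}}\log p^{(k)}(X)\in\mathbb R .
\end{equation}

\begin{lemma}[Passing to the limit]\label{lem:limit}
If $\eta(\G,\I)=0$, then $p\in\M_\I(\G)$.
\end{lemma}

\noindent\textit{Proof.} Choose $f_n\in\M_\I(\G)$ with $D_{KL}(p^{(k)}\|f_n^{(k)})\to0$ for every $k$. Pinsker's inequality \citep[Lemma~2.5]{tsybakov} states that $\|q-r\|_1^2\le2D_{KL}(q\|r)$ for any densities $q$ and $r$. So $f_n^{(k)}\to p^{(k)}$ in $L^1$, and the same holds for every marginal. There are finitely many marginals, so along a subsequence they all converge a.e. Their limits are positive and finite a.e., so the conditionals in \eqref{eq:T} converge too. The identity $T_{\G\I}f_n=f_n$ thus gives $T_{\G\I}p=p$, and Lemma~\ref{lem:fixed} applies. $\blacksquare$

\begin{lemma}[Parent sets as separators]\label{lem:graph}
If $p\in\M_\I(\G)$, then the skeleton of $H=\G^\I$ contains that of $H^*=(\G^*)^{\I^*}$. If the skeletons are equal, so are the immoralities.
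\end{lemma}

\noindent\textit{Proof.} Fix a topological order of $H$ with the added nodes first. Two added nodes are never adjacent, and all their edges point outward, so pairs of added nodes need no argument. Consider any other pair that is nonadjacent in $H$, and name it $a,j$ with $a$ before $j$. Then $j\in V$, and we write $\pi_j=\pi_j^\G$.

Apply \eqref{eq:local} to $p$. If $a\in V$, then $X_a$ and $X_j$ are independent given $X_{\pi_j}$ under $p^{(1)}$. If $a=\zeta_k$, then $j\notin I_k$, so $p^{(k)}(x_j\mid x_{\pi_j})=p^{(1)}(x_j\mid x_{\pi_j})$. By Assumption~\ref{as:faith}, the nodes $a$ and $j$ are d-separated, in $\G^*$ or $H^*$ respectively, by a set whose intersection with $V$ is $\pi_j$. A single edge cannot be blocked, so $a$ and $j$ are nonadjacent in $H^*$. This proves the inclusion.

Now suppose the skeletons are equal, and let $\ell\in V$ be a common neighbor of $a$ and $j$. The path $(a,\ell,j)$ of $H^*$ is blocked by the set just found, so in $H^*$
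\[
a\to\ell\leftarrow j\quad\Longleftrightarrow\quad \ell\notin\pi_j .
\]
The same equivalence holds in $H$. Indeed, there $\ell\notin\pi_j$ means $j\to\ell$, which places $\ell$ after $a$ and forces $a\to\ell$. The center of an immorality always lies in $V$, so the immoralities agree. $\blacksquare$

\medskip
Let $\delta$ be the smallest nonzero value of $\eta$, with $\delta=\infty$ if there is none. There are finitely many pairs $(\G,\I)$, so $\delta>0$.

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:known}.} Take any $\lambda>0$ with $\lambda|\G^*|<\delta$. Comparing a maximizer $\hat\G$ with $\G^*$ in \eqref{eq:score} gives
\begin{equation}\label{eq:compare}
\eta(\hat\G,\I^*)+\lambda|\hat\G|\le\lambda|\G^*| .
\end{equation}
The right side is less than $\delta$, so $\eta(\hat\G,\I^*)=0$ and $|\hat\G|\le|\G^*|$. By Lemmas~\ref{lem:limit} and~\ref{lem:graph}, the skeleton of $\hat\G^{\I^*}$ contains that of $(\G^*)^{\I^*}$. It has no more edges, so the skeletons are equal, and then so are the immoralities. Lemma~\ref{lem:equiv} gives $\M_{\I^*}(\hat\G)=\M_{\I^*}(\G^*)$. $\blacksquare$

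\paragraph{The range of $\lambda$.} The proof in \citep{dcdi} allows any $\lambda>0$ that is below $\eta(\G,\I^*)/(|\G^*|-|\G|)$ for all $\G$ with $|\G|<|\G^*|$. The argument above covers this range as well. For such $\lambda$, inequality \eqref{eq:compare} rules out $|\hat\G|<|\G^*|$. It then forces $\eta(\hat\G,\I^*)=0$ and $|\hat\G|=|\G^*|$, and the rest is unchanged.

\subsection{Proof of Theorem~\ref{thm:unknown}}

Take any $\lambda,\lambda_R>0$ with $\lambda|\G^*|+\lambda_R|\I^*|<\delta$. By \eqref{eq:score}, a maximizer satisfies
\[
\eta(\hat\G,\hat\I)+\lambda|\hat\G|+\lambda_R|\hat\I|\le\lambda|\G^*|+\lambda_R|\I^*|<\delta ,
\]
so $\eta(\hat\G,\hat\I)=0$. By Lemmas~\ref{lem:limit} and~\ref{lem:graph}, the skeleton of $\hat\G^{\hat\I}$ contains that of $(\G^*)^{\I^*}$. An extra edge would add $\lambda$ or $\lambda_R$ to the penalty and violate the first inequality. Hence the skeletons are equal, and so are the immoralities. The neighbors of $\zeta_k$ are the targets of the $k$th intervention, so $\hat\I=\I^*$. Lemma~\ref{lem:equiv} now gives $\M_{\I^*}(\hat\G)=\M_{\I^*}(\G^*)$. $\blacksquare$

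\end{document}
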